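# Horizon-Free Planning for Stochastic Shortest Path with $\tilde O(\sqrt{SA})$ Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a Stochastic Shortest Path (SSP) instance with $m$ state-action pairs and $N$ nonzero transition probabilities can be solved to accuracy $\epsilon$ in $\tilde O(N\sqrt m)$ time. The hitting time of the optimal policy and $1/\epsilon$ enter only through logarithms, and zero costs are allowed. The same bound holds for discounted and weakly communicating average-cost problems. For sparse instances with $S$ states the running time is $\tilde O(S^{3/2})$, while the published horizon-free bounds come from general linear programming and all exceed $S^2$. The proof has two parts. The first is a splitting method that needs as few iterations as a short-step interior point method, but whose step sizes have small total mass. The second shows that, for such step sizes, each linear system costs only polylogarithmically many policy evaluations on average.

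## 1 Introduction

In the Stochastic Shortest Path (SSP) model, an agent moves through a random environment and pays costs until it arrives at a goal (Bertsekas and Tsitsiklis, 1991). The model has no fixed horizon. Its place is taken by the expected hitting time $T_\star$ of the optimal policy, which can be exponential in the number of states.

Statistically, a long horizon is nearly harmless. Tarbouriech et al. (2021) and Chen et al. (2021) obtain minimax regret with only logarithmic dependence on $T_\star$. Their running times do not share this property. The sparse value iteration of Chen et al. (2021) spends $\tilde O(B_\star S^2A/c_{\min})$ time on updates. Here $S$ and $A$ count states and actions, $B_\star$ is the largest optimal value, $c_{\min}$ is the smallest cost, and $B_\star/c_{\min}$ serves as a bound on $T_\star$. Their Appendix A singles out the resulting blow-up at $c_{\min}=0$ as a limitation of the known algorithms that learn stationary policies.

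This difficulty is present even when the model is known. Value iteration uses sparsity but pays for the horizon. Policy iteration can take exponentially many steps (Fearnley, 2010). Interior point methods are horizon-free, but their linear algebra takes more than $S^2$ time even if the input has size $O(S)$. Yet a single policy can be *evaluated* in nearly linear time, with polylogarithmic dependence on the horizon (Cohen et al., 2016, 2018). We show that planning is at most $\tilde O(\sqrt{SA})$ times as expensive.

**Theorem 1.** *Consider an SSP instance with $m$ state-action pairs, $N$ nonzero transition probabilities and costs in $[0,1]$. Given $\epsilon,\delta\in(0,1)$ and an upper bound $T_\star$ on the expected hitting times of an optimal proper policy, Algorithm 2 returns an $\epsilon$-optimal proper policy with probability at least $1-\delta$, in time*
$$N\sqrt m\cdot\operatorname{polylog}\big(mT_\star/(\epsilon\delta)\big).$$

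The proof is organized as follows.

- In Section 3, we give a template (Algorithm 1) for linear complementarity problems. It runs in the required time whenever the matrix of the problem has two properties.
- In Section 4, we prove both properties for the matrices that arise from SSP. This needs no assumption on the transitions and no fast matrix multiplication.
- In Section 5, we obtain Theorem 1 from logarithmically many calls to the template, and extend it to discounted and average costs.

Our results concern planning, and we make no claim about regret. Appendix A lists the existing running times.

**Techniques.** We write the planning problem in the coordinates of one randomized policy. If this policy is stopped at $\tilde O(k)$ suitable states, its trajectories may still be very long, but they cover only a $1/k$ fraction of the state space. We show that this fraction plays the role of the horizon: the constraint matrix is a matrix of rank $\tilde O(k)$ plus a small remainder.

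The remainder is negligible only when the step sizes sum to about $k$, and we can afford $k\approx\sqrt m$. Newton's method has step sizes of order one on all coordinates. We instead use Douglas–Rachford steps whose sizes start at about $1/\sqrt m$ and grow when needed. An energy function pays for gradual growth, and a log-determinant pays for sudden growth. Only $\tilde O(\sqrt m)$ coordinates ever need Newton steps.

**Related Work.** The closest results are those of Lee and Sidford (2014, 2015) and van den Brand et al. (2021), which we discuss in Section 5. Daitch and Spielman (2008) obtain the exponent $3/2$ for lossy flows. Their Newton matrices are M-matrices because each constraint has two variables, and this fails once an action has two random successors.

We borrow several ideas. The splitting step is due to Lions and Mercier (1979). Karmarkar et al. (2025, 2026) solve matrix games with few matrix-vector products by charging failed steps to progress on a low-rank model. That principle inspired our guards, which we count with an elliptical potential as in Abbasi-Yadkori et al. (2011). Random terminals (Durfee et al., 2019) and congestion-reducing terminals (Axiotis et al., 2021) come from work on undirected graphs.

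## 2 Preliminaries

An SSP instance has finitely many states and a separate goal. We identify an action $a$ with its state-action pair and write $s(a)$ for its state. The action costs $c_a$, moves to state $u$ with probability $P_a(u)$, and moves to the goal with the remaining probability. The count $N$ includes transitions to the goal, so $N\ge m$.

**Planning Objective.** A stationary deterministic policy $\pi$ is *proper* if it reaches the goal almost surely from every state. We assume that one exists. Let $V^\pi$ be the expected total cost of $\pi$, and let $V^\star$ be its minimum over proper policies. A proper policy is *$\epsilon$-optimal* if $V^\pi\le V^\star+\epsilon$ at every state.

**Normal Form.** Let $M$ be the matrix with rows $e_{s(a)}^\top-P_a$. An instance is in *normal form with horizon $H$* if:

- it has $n$ states with three actions each, and costs in $[0,3H]$;
- every action reaches the goal with probability at least $1/H$;
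- one action of each state, called *quit*, reaches the goal surely.

The following standard reduction is proved in Appendix B.

**Lemma 1.** *In $O(N)$ time one can build an instance in normal form with $n=O(m)$, $O(N)$ nonzeros and $H=\operatorname{poly}(mT_\star/\epsilon)$, with the following property. Any $v$ satisfying $Mv\le c$ and $\|V^\star-v\|_\infty\le\epsilon/(4H)$ in the new instance yields, in $O(N)$ time, an $\epsilon$-optimal proper policy of the original one.*

**Policy Evaluation.** Apart from textbook tools, we use one external result.

**Fact 1** (Cohen et al., 2016, 2017, 2018; see also Jambulapati et al., 2025). *Let $L$ be an $n\times n$ matrix with $N$ nonzeros and nonpositive off-diagonal entries. Suppose its entries are at most $\Lambda$ in absolute value, and all its row and column sums are at least $1/\Lambda$. Then, with probability $1-\delta$, one can compute $L^{-1}b$ up to error $\vartheta\|b\|$ in time $N\operatorname{polylog}(n\Lambda/(\vartheta\delta))$.*

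Such an $L$ is an Eulerian Laplacian with one vertex deleted. Each of our uses of Fact 1 computes a value function or an occupancy measure of a randomized policy, stopped at some set of states. We therefore call each use a *policy evaluation*.

**Other Notations.** Time counts arithmetic operations on real numbers, including square roots. The notation $\tilde O$ hides powers of $\log(mT_\star/(\epsilon\delta))$, and "poly" without an argument is a polynomial in $mT_\star/(\epsilon\delta)$. "With high probability" means with failure probability $1/\mathrm{poly}$, for a polynomial of our choice. The entrywise product is $\circ$, and $\|\cdot\|$ is the Euclidean or operator norm. The main text treats linear solves as exact, and Appendix D accounts for their errors.

## 3 A Splitting Template with Small Step Sizes

Let $K\in\mathbb R^{d\times d}$ be skew-symmetric, where $d$ exceeds a large absolute constant. We are given $\nu\in\{2,8\}$ and vectors
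$$z^\circ\ge\tfrac12\mathbf 1,\qquad w^\circ=Kz^\circ+q\ge\tfrac12\mathbf 1,\qquad \langle z^\circ,w^\circ\rangle\le72d .$$
The task is to find $z>0$ such that $w=Kz+q$ satisfies
$$z_iw_i\ge\nu/4\ \text{ for all } i,\qquad \langle z,w\rangle\le6\nu d.\tag{1}$$

The template solves linear systems with matrix $\operatorname{diag}(\eta)^{-1}+K$, where $\eta>0$ is a vector of step sizes. Each coordinate starts out *regular* and may become *special* forever. We call the sequence of vectors $\eta$ **$k$-stable** if all entries and their reciprocals are at most $\operatorname{poly}(d)$, and:

1. there are at most $k$ vectors and at most $k$ special coordinates;
2. each $\eta_i$ is nondecreasing while $i$ is regular, and the last regular values sum to at most $k$;
3. the total variation of $\ln\eta_i$ while $i$ is special, summed over $i$, is at most $k$.

We require two properties of $K$.

**Property 1 (Compressibility).** The entries of $K$ lie in $[-2,2]$, and there is $1\le\gamma=O(\log^2d)$ such that the following holds. For every $\eta\in[0,1]^d$, the matrix $\operatorname{diag}(\eta)^{1/2}K\operatorname{diag}(\eta)^{1/2}$ is the sum of a matrix of rank at most $\gamma(1+\|\eta\|_1)$ and a matrix of squared Frobenius norm at most $\gamma(1+\|\eta\|_1)$.

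**Property 2 (Cheap solves).** Along any adaptively chosen $\tilde O(\sqrt d)$-stable sequence, one can solve two systems with each matrix $\operatorname{diag}(\eta)^{-1}+K$ in total time $\tilde O(N\sqrt d)$, with high probability.

The template maintains a clock $\tau$ and positive vectors $\bar z,\bar w$ with $\bar w=K\bar z+\tau q$. A regular coordinate stores a number $y_i$, which determines unique $\hat z_i,\hat w_i>0$ through
$$\hat z_i-\eta_i\hat w_i=y_i,\qquad \hat z_i\hat w_i=\nu .$$
Solving the quadratic gives
$$(y_i)_+\le\hat z_i\le(y_i)_++\sqrt{\nu\eta_i}.\tag{2}$$
A special coordinate stores its previous movement $\kappa_i^-$.

A step of length $\theta$ adds $(p,f,\theta)$ to $(\bar z,\bar w,\tau)$, where
$$f=Kp+\theta q,\qquad p_i+\eta_if_i=\begin{cases}\theta(\hat z_i+\eta_i\hat w_i)& i\text{ regular},\\ \sqrt{\eta_i}\,b_i& i\text{ special},\end{cases}\tag{3}$$
and $b_i=2\sqrt\nu\,\theta+\kappa_i^-/4$. Since $K$ is skew-symmetric, (3) has a unique solution. It is affine in $\theta$, so two linear solves determine it for all $\theta$.

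For regular $i$, put $\Delta_i=p_i-\theta\hat z_i$, so that $f_i=\theta\hat w_i-\Delta_i/\eta_i$. For special $i$, put $\alpha_i=p_i/\sqrt{\eta_i}$ and $\beta_i=\sqrt{\eta_i}f_i$, so that $\alpha_i+\beta_i=b_i$. The *movement* is defined by
$$\kappa_i^2=\begin{cases}\Delta_i^2/\eta_i& i\text{ regular},\\ \alpha_i^2+\beta_i^2& i\text{ special},\end{cases}\qquad \kappa(\theta)^2=\sum_i\kappa_i^2 .$$
Thus $\kappa(\theta)$ is the norm of an affine function of $\theta$.

> **Algorithm 1: A template for problem (1)**
>
> **Parameters:** $\lambda=\sqrt d$; $\ \bar\eta=1/(c_0\gamma\ln^2d)$ for a large constant $c_0$; $\ D=\bar\eta d/256$; $\ \tau_0=8\lambda\ln d$.
>
> **Initialize:** $(\bar z,\bar w,\tau)\leftarrow(\tau_0z^\circ,\tau_0w^\circ,\tau_0)$. Every $i$ is regular, with $y_i=0$ and $\eta_i=1/\lambda$.
>
> **While** $\tau<36\tau_0$:
> 1. Find the largest $\theta\in(0,1]$ with $\kappa(\theta)^2\le D$, and the corresponding solution of (3).
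> 2. **(Guard)** If $y_i+\Delta_i>2\lambda\eta_i$ for some regular $i$, set $\eta_i\leftarrow\bar\eta$ for one such $i$ and return to Line 1.
> 3. **(Step)** Add $(p,f,\theta)$ to $(\bar z,\bar w,\tau)$. Set $\kappa_i^-\leftarrow\kappa_i$ for every special $i$.
> 4. For every regular $i$, add $\Delta_i$ to $y_i$. If now $|y_i|\ge\bar\eta\lambda$, make $i$ special with $\kappa_i^-=0$. Otherwise set $\eta_i\leftarrow\max\{\eta_i,y_i/\lambda\}$.
> 5. For every special $i$, set $\eta_i\leftarrow\bar z_i/\bar w_i$.
>
> **Return** $z=\bar z/\tau$.

Because $d$ is large, we have $\lambda\ge\max\{128,1/\bar\eta\}$ and $D\ge\nu$. At Line 1, every regular coordinate satisfies
$$1/\lambda\le\eta_i\le\bar\eta,\qquad-\bar\eta\lambda\le y_i\le\lambda\eta_i.$$
For special $i$ we have $p_if_i=(b_i^2-\kappa_i^2)/2$. At $\theta=0$ we also have $p_if_i=-\kappa_i^2$ for regular $i$, and $\langle p,f\rangle=0$. Therefore
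$$\kappa(0)^2\le\sum_{i\text{ special}}(\kappa_i^-/4)^2\le D/16,\tag{4}$$
so Line 1 is well defined.

We first show that the iterates stay positive. Write $r_i=\sqrt{\bar z_i\bar w_i}$.

**Lemma 2.** *After every step, $\bar z,\bar w>0$ and $r_i\ge\lambda+\sqrt\nu(\tau-\tau_0)$ for all $i$. During the first $j$ steps after $i$ becomes special, the total variation of $\ln\eta_i$ is $O(\log(j+1))$.*

*Proof.* Suppose that $i$ is regular at the start of steps $1,\dots,j$. Drop the index $i$. Let $\eta_t$ be the step size used in step $t$, and let $y_t$ be the value after it. Then
$$\bar z=\tau_0z^\circ+\sum_t\theta_t\hat z_t+y_j,\qquad \bar w=\tau_0w^\circ+\sum_t\theta_t\hat w_t-\sum_t\frac{y_t-y_{t-1}}{\eta_t}.$$
We have $|y_j|\le\bar\eta\lambda+\sqrt{\bar\eta D}\le\tau_0/4$. Line 2 ensures $y_t\le2\lambda\eta_t$, and $\eta_t$ is nondecreasing. Summation by parts gives
$$\sum_t\frac{y_t-y_{t-1}}{\eta_t}=\frac{y_j}{\eta_j}+\sum_{t<j}\frac{y_t}{\eta_t}\Big(1-\frac{\eta_t}{\eta_{t+1}}\Big)\le2\lambda(1+\ln\lambda)\le\frac{\tau_0}4 .$$
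Hence $\bar z\ge\tau_0/4+\sum_t\theta_t\hat z_t$ and $\bar w\ge\tau_0/4+\sum_t\theta_t\hat w_t$. By Cauchy–Schwarz,
$$r\ge\tau_0/4+\sqrt\nu(\tau-\tau_0)\ge2\lambda+\sqrt\nu(\tau-\tau_0).\tag{5}$$

Now let the coordinate be special, and assume inductively that $r\ge\lambda$. A step multiplies $\bar z$ by $1+\alpha/r$ and $\bar w$ by $1+\beta/r$. Both factors are positive, since $|\alpha|,|\beta|\le\kappa\le\sqrt D\le\lambda/16$. The new value of $r$ is
$$\sqrt{(r+b/2)^2-(\alpha-\beta)^2/4}\ \ge\ r+\frac b2-\frac{\kappa^2}{2r}\ \ge\ r+\sqrt\nu\,\theta+\frac{\kappa^-}8-\frac\kappa{16}.$$
Let $\kappa_1,\dots,\kappa_j$ be the movements of this coordinate since it became special. Summing from (5) and using $\kappa_j/8\le\lambda$, we get
$$r\ge\lambda+\sqrt\nu(\tau-\tau_0)+\frac1{16}\sum_{t\le j}\kappa_t .$$
This closes the induction. It also shows that step $t$ changes $\ln\eta$ by at most $2\kappa_t/(\lambda+\frac1{16}\sum_{t'<t}\kappa_{t'})$. Since $\kappa_t\le\lambda$, these terms sum to $O(\log(j+1))$. ∎

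Next, define the energy
$$\mathcal E=\langle q,\bar z\rangle+\sum_{i\text{ regular}}\frac{y_i^2}{2\eta_i}.$$
It is positive, because $\tau\langle q,\bar z\rangle=\langle\bar z,\bar w\rangle$.

**Lemma 3.** *At any time, let $n_1$ be the number of steps taken with $\theta<1$. Let $n_2$ be the number of special coordinates, and let $n_3$ be the total increase of step sizes made in Line 4. Then*
$$\mathcal E+\frac D4n_1+\frac{\bar\eta d}2n_2+\frac d2n_3\le72d\tau_0+5\nu d\tau .$$

*Proof.* Initially $\mathcal E=\tau_0\langle z^\circ,w^\circ\rangle\le72d\tau_0$. For regular $i$,
$$p_if_i=(\theta\hat z_i+\Delta_i)(\theta\hat w_i-\Delta_i/\eta_i)=\theta^2\nu-\theta y_i\Delta_i/\eta_i-\kappa_i^2 .$$
Since $\theta\le1$, adding $\Delta_i$ to $y_i$ changes $y_i^2/(2\eta_i)$ by at most $\theta\nu-p_if_i/\theta-\kappa_i^2/(2\theta)$.

By skew-symmetry, $\langle q,\bar z\rangle$ changes by $\langle q,p\rangle=\sum_ip_if_i/\theta$. For special $i$ we use $p_if_i=(b_i^2-\kappa_i^2)/2$ and $b_i^2\le8\nu\theta^2+(\kappa_i^-)^2/8$. In total, these updates change $\mathcal E$ by at most
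$$4\nu d\theta+\frac{D/16-\kappa(\theta)^2/2}{\theta}.$$
If $\theta=1$, this is less than $5\nu d$. If $\theta<1$, then $\kappa(\theta)^2=D$, and it is less than $4\nu d\theta-D/4$.

All other operations decrease $\mathcal E$.

- A guard increases $\eta_i$ and leaves $y_i$ unchanged.
- Making $i$ special removes a term of size at least $(\bar\eta\lambda)^2/(2\bar\eta)=\bar\eta d/2$.
- Raising $\eta_i$ to $\eta_i'=y_i/\lambda$ removes $\frac d2\frac{\eta_i'}{\eta_i}(\eta_i'-\eta_i)\ge\frac d2(\eta_i'-\eta_i)$. ∎

Since $\tau\le36\tau_0+1$, the number of steps, $n_2$ and $n_3$ are all $\tilde O(\sqrt d)$. Moreover,
$$\langle w^\circ,\bar z\rangle+\langle z^\circ,\bar w\rangle=\langle q,\bar z\rangle+\tau\langle q,z^\circ\rangle=O(d\tau_0).$$
Together with Lemma 2, this bounds every $\eta_i$ and $1/\eta_i$ by $\operatorname{poly}(d)$. The entries of $K$ are bounded, so $\kappa(\theta)\le\kappa(0)+\theta\operatorname{poly}(d)$. By (4), Line 1 always finds $\theta\ge1/\operatorname{poly}(d)$.

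It remains to count the guards. This is the only place where the template needs compressibility.

**Lemma 4.** *Under Property 1, there are $\tilde O(\sqrt d)$ guards.*

*Proof.* A regular coordinate with $\eta_i=\bar\eta$ cannot trigger Line 2, because $|\Delta_i|\le\sqrt{\bar\eta D}\le\bar\eta\lambda$. So each coordinate is guarded at most once, and the run is finite.

Call a guard *informative* if Line 1 found $\theta$ before it and finds $\theta'\ge\theta/2$ after it. At most $O(\log d)$ consecutive iterations can be uninformative guards. If there are $g$ guards, of which $g_1$ are informative, then
$$g\le O(\log d)\,g_1+\tilde O(\sqrt d).\tag{6}$$

Let $W$ be the diagonal matrix whose $j$-th entry is the largest value that $\eta_j$ ever takes. Let $R$ be the current set of coordinates that have been guarded and are still regular, and let $K_R$ consist of the corresponding rows of $K$. Define
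$$Q=W^{-1}+\bar\eta K_R^\top K_R,\qquad \Psi=\ln\det(WQ).$$
Initially $\Psi=0$. Adding a coordinate to $R$ cannot decrease $\Psi$. Removing one decreases it by $O(\log d)$, and this happens at most $n_2$ times.

*An informative guard increases $\Psi$ by at least $\ln2$.* Let $i$ be the guarded coordinate. Let $(p,f)$ and $(p',f')$ solve (3) before and after the guard, both with the old length $\theta$. The first solution has movement at most $\sqrt D$. Since $\theta\le2\theta'$, affinity and (4) show that the second has movement at most $3\sqrt D$. Put $u=p-p'$, so that $Ku=f-f'$.

For $j\ne i$, both solutions satisfy the same coordinate equation in (3). Hence $(Ku)_j=-u_j/\eta_j$, and the movement bounds give $\sum_{j\ne i}u_j^2/\eta_j\le16D$. By (2), the guard changes $\hat z_i$ by at most $\sqrt{\nu\bar\eta}$. So $u_i^2/\bar\eta\le(4\sqrt D+\sqrt\nu)^2\le25D$. Since $\eta_j=\bar\eta$ on $R$,
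$$u^\top Qu\le16D+25D+16D<64D .$$
On the other hand, the test in Line 2 and (2) give
$$f_i\le\frac{\hat z_i-y_i-\Delta_i}{\eta_i}\le-\lambda+\sqrt{\nu\lambda}\le-\frac{3\lambda}4,\qquad f_i'\ge-3\sqrt{D/\bar\eta}=-\frac{3\lambda}{16}.$$
Thus $|K_iu|>\lambda/2$, where $K_i$ is row $i$. By the determinant lemma and Cauchy–Schwarz, $\Psi$ increases by
$$\ln\big(1+\bar\eta K_iQ^{-1}K_i^\top\big)\ge\ln\Big(1+\frac{\bar\eta(K_iu)^2}{u^\top Qu}\Big)\ge\ln2 .$$

*An upper bound on $\Psi$.* Let $\hat K=W^{1/2}KW^{1/2}$. Then $\Psi\le\ln\det(I+\hat K^\top\hat K)$. Deleting the rows and columns that ever become special changes $\hat K$ by rank at most $2n_2$. The other entries of $W$ sum to at most $\lambda+n_3+\bar\eta g$, and we apply Property 1 to them.

If a matrix is the sum of a matrix of rank $\ell$ and a remainder, the squares of its singular values beyond the first $\ell$ sum to at most the squared Frobenius norm of the remainder. Each of the first $\ell$ singular values of $\hat K$ contributes $O(\log d)$ to the log-determinant. Therefore
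$$g_1\ln2\le\Psi+O(n_2\log d)\le\tilde O(\sqrt d)+O(\gamma\log d)\,\bar\eta g .$$
Substituting into (6) gives $g\le\tilde O(\sqrt d)+O(1/c_0)\,g$. A large constant $c_0$ proves the claim. ∎

**Theorem 2.** *Under Property 1, Algorithm 1 returns a solution of (1), and its step sizes are $\tilde O(\sqrt d)$-stable. If Property 2 also holds, it runs in time $\tilde O(N\sqrt d+d^{3/2})$ with high probability.*

*Proof.* At termination $\tau\ge36\tau_0$. Lemma 2 gives $z_iw_i\ge\nu(35/36)^2$. Lemma 3 gives $\langle z,w\rangle=\langle q,\bar z\rangle/\tau\le2d+5\nu d\le6\nu d$.

The last regular step sizes sum to at most $\lambda+n_3+\bar\eta g$. Stability now follows from Lemmas 2–4. Each iteration needs two solves and $O(d)$ further operations. ∎

## 4 A Short-Horizon Decomposition for SSP

Fix an instance in normal form and a vector $x>0$ on its actions with $M^\top x\ge\frac12\mathbf 1$. Assume that the entries of $x$ and their reciprocals are at most poly. Let $E$ be the $3n\times n$ matrix with rows $e_{s(a)}^\top$, and define
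$$B=\operatorname{diag}(x)M,\qquad L=E^\top B,\qquad\Gamma=BL^{-1},\qquad K=\begin{pmatrix}0&\Gamma\\-\Gamma^\top&0\end{pmatrix}.\tag{7}$$
Thus $d=4n$, with one coordinate for each action and one for each state.

Put $x(s)=\sum_{a:s(a)=s}x_a$. Row $s$ of $L$ sums to at least $x(s)/H$, and the column sums are $M^\top x$. So Fact 1 applies to $L$, to its principal submatrices, and to their transposes. It also follows that
$$\overrightarrow P(s,u)=\mathbb I\{s=u\}-\frac{L_{su}}{x(s)},\qquad \overleftarrow P(s,u)=\mathbb I\{s=u\}-\frac{L_{us}}{x(s)}$$
are nonnegative matrices with row sums below one. The *forward chain* $\overrightarrow P$ follows the policy that picks actions in proportion to $x$. The *backward chain* $\overleftarrow P$ is its time reversal. Both stop with the missing probability.

Let $C$ be a set of states, called *terminals*. Let $F$ be its complement and $G=L_{FF}^{-1}$. Let $h_C(s,u)$ be the probability that the backward chain from $s$ visits $u$ before $C$. It is zero if $s$ or $u$ is a terminal, and it can only decrease as $C$ grows.

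For $s,u\in F$, the forward chain from $u$ makes $x(s)G_{us}$ expected visits to $s$ before $C$. The backward chain from $s$ makes $x(u)G_{us}$ expected visits to $u$ before $C$. In particular,
$$h_C(s,u)=G_{us}/G_{uu}.\tag{8}$$

Define $\Gamma^C_{as}=\sum_{u\in F}B_{au}G_{us}$ if $s(a),s\in F$, and $\Gamma^C_{as}=0$ otherwise. This is the analogue of $\Gamma$ for the stopped policy, and $\Gamma^\emptyset=\Gamma$. The next lemma is the reason that the horizon disappears.

**Lemma 5.** *For all $a$ and $s$, $|\Gamma^C_{as}|\le2h_C(s,s(a))$.*

*Proof.* Assume that $s$ and $u=s(a)$ lie in $F$. Let $\varphi$ be column $s$ of $G$, extended by zero to $C$ and to the goal. Let $u'$ be the successor of $u$ in the forward chain. Then
$$|\Gamma^C_{as}|=x_a|\varphi(u)-P_a\varphi|\le x(u)\,\mathbb E|\varphi(u)-\varphi(u')|\le2x(u)\,\mathbb E\big(\varphi(u)-\varphi(u')\big)_+ .$$
The last step holds because $x(u)\,\mathbb E[\varphi(u)-\varphi(u')]=\mathbb I\{u=s\}\ge0$.

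Let $\chi(u')$ be the probability that the forward chain from $u'$ visits $u$ before $C$. The strong Markov property gives $\varphi(u')\ge\chi(u')\varphi(u)$. Also, $\mathbb E[1-\chi(u')]$ is the probability of not returning to $u$ before $C$, which equals $1/(x(u)G_{uu})$. So the display is at most $2\varphi(u)/G_{uu}=2h_C(s,u)$. ∎

The difference $\Gamma-\Gamma^C$ has low rank. Indeed, if $v=L^{-1}r$, then $v_F=Gr_F-GL_{FC}v_C$. Let $\operatorname{Ext}_Cv_C$ be the harmonic extension of $v_C$, which equals $v_C$ on $C$ and $-GL_{FC}v_C$ on $F$. For $s(a)\in F$,
$$(\Gamma r)_a=(\Gamma^Cr)_a+(B\operatorname{Ext}_Cv_C)_a.$$
Let $Jr$ list $v_C$ together with the entries $(\Gamma r)_a$ for $s(a)\in C$. We obtain
$$\Gamma=\Gamma^C+UJ,\tag{9}$$
where $J$ has $4|C|$ rows. Products with $U$, $J$ and their transposes take $O(1)$ policy evaluations.

Adding a terminal changes $U$ and $J$, padded with zeros, by rank $O(1)$. This is because each old column of $\operatorname{Ext}_C$ changes by a multiple of the new column, and only three actions change status.

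We now show that a few terminals make $h_C$ small in both of its arguments.

**Lemma 6.** *Given weights $\psi\ge0$ on the states with $\|\psi\|_1\le\operatorname{poly}(n)$, and $\delta'\in(0,1/2]$, one can find a set $C$ using $O(\log^2(n/\delta'))$ policy evaluations such that the following holds with probability $1-\delta'$. The size of $C$ is $O((1+\|\psi\|_1)\log^2(n/\delta'))$, and*
$$\max_s\sum_uh_C(s,u)\psi_u\le2,\qquad\max_u\sum_s\psi_sh_C(s,u)\le16 .$$

*Proof.* Let $k=1+\|\psi\|_1$, and let $\ell$ be a large multiple of $\log(n/\delta')$. To *sample from* weights $\phi\ge0$ with $\|\phi\|_1\le k$, add each state $u$ to $C$ independently with probability $\min\{1,\ell\phi_u\}$. By a Chernoff bound this adds $O(\ell k)$ states. We claim that afterwards, except with probability $nke^{-\ell}$,
$$\sum_uh_C(s,u)\phi_u\le2\quad\text{for all }s.\tag{10}$$

Fix a backward trajectory from $s$, and let $\xi\le k$ be the total weight of the distinct states it visits before $C$. If $\xi>1$, then its shortest prefix of weight above one contains no sampled state. This has probability at most $e^{-\ell}$. By Markov's inequality, except with probability $ke^{-\ell}$ over $C$, we have $\Pr(\xi>1\mid C)\le1/k$. In that case $\mathbb E[\xi\mid C]\le2$. A union bound over $s$ gives (10).

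Sampling from $\psi$ gives the first bound of the lemma. For the second, call $\sum_s\psi_sh_C(s,u)$ the *congestion* of $u$. Keep a set $I$ of candidates, which initially contains all states. In each round, sample from $\phi=k\mathbf 1_I/|I|$. By (10), the congestions in $I$ now sum to at most $2|I|$. Estimate them within a factor of two, and keep only the candidates whose estimate exceeds 8. This at least halves $I$, and every discarded state has congestion at most 16. After $O(\log n)$ rounds, $I$ is empty.

It remains to compute the estimates. By (8), the congestion of $u\in F$ is $(G\psi_F)_u/G_{uu}$. One evaluation gives all numerators. The matrix $(L_{FF}+L_{FF}^\top)/2$ is symmetric and diagonally dominant, so it equals $\Theta^\top\Theta$ for an explicit $\Theta$ with $O(N)$ nonzeros. Then $G_{uu}=\|\Theta Ge_u\|^2$. As in Spielman and Srivastava (2011), a Johnson–Lindenstrauss sketch estimates all these norms with $O(\ell)$ evaluations. ∎

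The last ingredient maintains small dense preconditioners. It is proved in Appendix C.

**Lemma 7.** *Let $\Sigma_1,\dots,\Sigma_T$ be adaptively chosen symmetric $k\times k$ matrices with eigenvalues in $[1/\mathrm{poly},\mathrm{poly}]$, where $k,T\le\mathrm{poly}$. Suppose that $\Sigma_{t+1}-\Sigma_t$ has at most $j_t$ negative eigenvalues. With high probability, one can maintain an explicit square matrix $Z$ with*
$$I/8\preceq Z^\top\Sigma_tZ\preceq8I.$$
*This takes $\tilde O(k+T+\sum_tj_t)$ products with the current $\Sigma_t$ and $O(k^2)$ further time per product. The matrix $ZZ^\top$ undergoes at most that many rank-one changes.*

**Theorem 3.** *The matrix $K$ in (7) satisfies Properties 1 and 2.*

*Proof.* For step sizes $\eta$, let $X$ and $Y$ be the diagonal matrices of their action and state entries. Define state weights $\psi_s=\eta_s+\sum_{a:s(a)=s}\eta_a$.

*Property 1.* Lemma 5 with $C=\emptyset$ bounds the entries of $K$. Now take $C$ from Lemma 6 with $\delta'=1/2$. In (9), the term $UJ$ has rank $O((1+\|\eta\|_1)\log^2d)$. For the remainder,
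$$\|X^{1/2}\Gamma^CY^{1/2}\|_F^2\le4\sum_s\eta_s\sum_uh_C(s,u)\psi_u\le8\|\eta\|_1 .$$
Passing from $\Gamma$ to $K$ doubles both quantities.

*Property 2.* Consider a $k$-stable sequence with $k=\tilde O(\sqrt d)$. Eliminating the action coordinates reduces each system to one with matrix
$$\mathcal H=Y^{-1}+\Gamma^\top X\Gamma .$$
We construct a preconditioner in three steps.

*Step 1: terminals.* Let $\psi^t$ be the state weights of the $t$-th vector, computed with each special coordinate frozen at its last regular value. Put $\psi^0=0$. These weights are nondecreasing and have total at most $k$.

At time $t$, let $t'$ be obtained by clearing the lowest nonzero binary digit of $t$. Apply Lemma 6 to $\psi^t-\psi^{t'}$ with fresh randomness, and add the result to $C$. Also add the state of every special coordinate. Each increment of the weights lies in $O(\log k)$ of these dyadic intervals, so $|C|=\tilde O(k)$ throughout.

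The vector $\psi^t$ is a sum of $O(\log k)$ differences that have already been treated. As $h_C$ decreases with $C$, both sums in Lemma 6 are $O(\log k)$ for $\psi^t$. The matrix $\Gamma^C$ vanishes on special rows and columns. Cauchy–Schwarz and Lemma 5 therefore give
$$\sum_a\eta_a(\Gamma^Cr)_a^2\le\sum_a\eta_a\Big(\sum_s|\Gamma^C_{as}|\eta_s\Big)\Big(\sum_s|\Gamma^C_{as}|\frac{r_s^2}{\eta_s}\Big)\le O(\log^2k)\,r^\top Y^{-1}r .$$
By (9), $\mathcal H$ agrees with $Y^{-1}+J^\top U^\top XUJ$ as a quadratic form, up to a factor $O(\log^2k)$.

*Step 2: two small matrices.* In the preconditioner, refresh the step size of a special coordinate only when it has changed by a factor of two. This loses a constant factor and causes $O(k)$ refreshes in total. We keep the names $X,Y$ for these lazy values. Pad $U$ and $J$ to a fixed inner dimension $\tilde O(k)$, and choose $\zeta=1/\mathrm{poly}$ so that $\zeta J^\top J\preceq Y^{-1}$ at all times. Apply Lemma 7 twice:
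$$\Sigma^{(1)}=U^\top XU+\zeta I\ \text{ gives }Z_1,\qquad \Sigma^{(2)}=Z_1Z_1^\top+JYJ^\top\ \text{ gives }Z_2 .$$

Increases of regular step sizes add positive semidefinite terms to these matrices. Every other change has rank $O(1)$ and comes from a new terminal, a refresh, or an update of $Z_1$. Thus $\sum_tj_t=\tilde O(k)$, first for $\Sigma^{(1)}$ and then for $\Sigma^{(2)}$. The eigenvalue bounds hold because $Z_1Z_1^\top$ is within a factor 8 of $(\Sigma^{(1)})^{-1}$. Each product costs $\tilde O(N+k^2)$, so the maintenance takes $\tilde O(k(N+k^2))$ time.

*Step 3: solving.* By Steps 1 and 2, $\tilde{\mathcal H}=Y^{-1}+J^\top(Z_1Z_1^\top)^{-1}J$ is within a factor $O(\log^2k)$ of $\mathcal H$. The Woodbury identity gives
$$\tilde{\mathcal H}^{-1}=Y-YJ^\top(\Sigma^{(2)})^{-1}JY .$$
We apply $(\Sigma^{(2)})^{-1}$ by Richardson iteration with preconditioner $Z_2Z_2^\top$. We apply $\mathcal H^{-1}$ by Richardson iteration with preconditioner $\tilde{\mathcal H}^{-1}$. Both reach accuracy $1/\mathrm{poly}$ in $\tilde O(1)$ iterations. A solve thus costs $\tilde O(N+k^2)$, and the total time is $\tilde O(k(N+k^2))=\tilde O(N\sqrt d)$. ∎

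## 5 A Horizon-Free Planning Algorithm

We work in normal form, with a fixed vector $\rho\in[\frac12,2]^n$ and $d=4n$. For a value vector $v$, write $\sigma=c-Mv$. Call a pair $(x,v)$ **$(\mu,\Lambda)$-centered** if
$$x>0,\qquad M^\top x=\rho,\qquad x_a\sigma_a\ge\mu\ \text{ for all }a,\qquad\langle x,\sigma\rangle\le\Lambda d\mu .$$

For such a pair, $\sigma>0$ implies $v\le V^\star$. Since $MV^\star\le c$, we have $\langle\rho,V^\star-v\rangle\le\langle x,\sigma\rangle$. Also $M\mathbf 1\ge\mathbf 1/H$. Therefore
$$\|V^\star-v\|_\infty\le2\Lambda d\mu,\qquad\|x\|_1\le2nH.\tag{11}$$
If $c$, $\Lambda$, $\mu$ and $1/\mu$ are at most poly, then so are $\|v\|_\infty$, $\sigma_a$ and $1/x_a\le\sigma_a/\mu$. In that case Section 4 applies to $x$.

**Lemma 8.** *Let $\nu\in\{2,8\}$, and let $c$, $\mu$ and $1/\mu$ be at most poly. With high probability, one call to Algorithm 1 turns a $(\mu,72)$-centered pair into a $(\nu\mu/4,24)$-centered pair in time $\tilde O(N\sqrt n)$.*

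*Proof.* Define $K$ by (7). Put $\sigma^\circ=x\circ\sigma/\mu\ge\mathbf 1$ and
$$z^\circ=(\tfrac12\mathbf 1,\ E^\top\sigma^\circ),\qquad w^\circ=(\sigma^\circ,\ \tfrac12\mathbf 1),\qquad q=w^\circ-Kz^\circ .$$
Then $\langle z^\circ,w^\circ\rangle=\langle x,\sigma\rangle/\mu\le72d$. By Theorems 2 and 3, Algorithm 1 finds $z=(z^A,z^S)$ and $w=(w^A,w^S)$ satisfying (1) in the stated time. Set
$$x'=x\circ(z^A+Ew^S),\qquad v'=v-\mu L^{-1}(z^S-E^\top\sigma^\circ).$$

The equation $w=Kz+q$ reads
$$w^A=\sigma^\circ+\Gamma(z^S-E^\top\sigma^\circ),\qquad w^S=\tfrac12\mathbf 1-\Gamma^\top(z^A-\tfrac12\mathbf 1).$$
The first identity shows that $\sigma'=c-Mv'$ satisfies $x\circ\sigma'=\mu w^A$. Since $E^\top\Gamma=I$, it also shows that $E^\top w^A=z^S$. Since $L^\top\mathbf 1=B^\top\mathbf 1=\rho$, we have $\Gamma^\top\mathbf 1=\mathbf 1$, and the second identity gives
$$M^\top x'=L^\top(\Gamma^\top z^A+w^S)=L^\top\mathbf 1=\rho .$$
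Finally, $x'_a\sigma'_a\ge\mu z^A_aw^A_a\ge\nu\mu/4$ and $\langle x',\sigma'\rangle=\mu\langle z,w\rangle\le6\nu d\mu$. ∎

We call this operation a *phase*. A phase doubles $\mu$ if $\nu=8$ and halves it if $\nu=2$. As is usual in path following, we initialize with an auxiliary cost.

> **Algorithm 2: Horizon-free planning for SSP**
>
> **Initialize:** build the normal form of Lemma 1. Set $x_a=1$ for quit actions and $x_a=1/(8n)$ for all others. Set $\rho=M^\top x$, $v=0$, $\mu=1$, $c^\circ_a=1/x_a$ and $c_{\max}=3H+8n$.
> 1. With cost $c^\circ$, run phases with $\nu=8$ until $\mu\ge4nHc_{\max}$.
> 2. Replace $c^\circ$ by $c$, and halve $\mu$.
> 3. Run phases with $\nu=2$ until $144d\mu\le\epsilon/(4H)$.
>
> **Return** the policy that Lemma 1 obtains from $v$.

*Proof of Theorem 1.* The actions other than quit have total weight $1/4$, so $\rho\in[\frac34,\frac54]^n$. The initial pair is $(1,24)$-centered for $c^\circ$.

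After Line 1, (11) gives $\sigma_a\ge\mu/(2nH)\ge2c_{\max}$. Both cost vectors have entries in $[0,c_{\max}]$. Changing the cost therefore multiplies each $\sigma_a$ by a number in $[\frac12,\frac32]$, and the pair is $(\mu,72)$-centered after Line 2.

After Line 3, (11) shows that $v$ meets the requirements of Lemma 1. There are $\tilde O(1)$ phases, and Lemma 8 with a union bound gives the running time and the success probability. ∎

The other two standard criteria follow by reductions, which are given in Appendix B.

**Corollary 4.** *For costs in $[0,1]$, an $\epsilon$-optimal policy can be computed with probability $1-\delta$ in time $N\sqrt m\operatorname{polylog}(m\bar H/(\epsilon\delta))$ in each of the following cases:*

1. *discounted MDPs with discount factor $1-1/\bar H$;*
2. *weakly communicating average-cost MDPs, given a bound $\bar H\ge1$ on the span of the optimal bias.*

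**Comparison with Lee and Sidford (2015) and van den Brand et al. (2021).** Their bounds are $\tilde O(N\sqrt S+S^{5/2})$ and $\tilde O(mS+S^{5/2})$. For a bounded number of actions, Theorem 1 removes the term $S^{5/2}$ from the first bound. It is then never worse than either bound, and it gains a factor $S$ on sparse instances. With $A$ actions per state and a bounded number of successors per action, our bound is $\tilde O((SA)^{3/2})$, an improvement whenever $A\ll S^{2/3}$. We obtain no improvement for fully dense instances.

**Comparison with value iteration.** Each sweep of value iteration takes $O(N)$ time, and the number of sweeps grows linearly with the horizon. Algorithm 2 replaces the sweeps by $\tilde O(\sqrt m)$ policy evaluations. This matches the iteration count of short-step interior point methods, so an improvement must either use fewer iterations or spend sublinear time on each. We leave this open, along with replacing $\sqrt m$ by $\sqrt S$.

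## A A Summary of Existing Bounds

The table lists high-accuracy running times up to logarithmic factors. Here $\bar H$ is the effective horizon of a discounted problem, and $\omega$ is the matrix multiplication exponent.

| Algorithm | Running time | When $N=O(S)$ |
|---|---|---|
| Value iteration | $N\bar H$ | $S\bar H$ |
| Jin et al. (2024) | $N+m\bar H^2$ | $S\bar H^2$ |
| Lee and Sidford (2015) | $N\sqrt S+S^{5/2}$ | $S^{5/2}$ |
| van den Brand et al. (2021) | $mS+S^{5/2}$ | $S^{5/2}$ |
| Cohen et al. (2019); Jiang et al. (2021) | $m^{\max\{\omega,\,2+1/18\}}$ | $S^{\max\{\omega,\,2+1/18\}}$ |
| **Theorem 1** | $N\sqrt m$ | $S^{3/2}$ |

## B Omitted Details for Sections 2 and 5

*Proof of Lemma 1.* Replace the choice of an action at each state by a balanced binary tree of zero-cost deterministic choices, with the original actions as the final edges. Duplicate the action of any state that has only one. If necessary, add isolated states leading to the goal, so that $n$ exceeds a given constant. Values at the original states are unchanged, and an optimal policy has hitting times at most $T'=T_\star(1+\lceil\log_2m\rceil)$. Let $V_0^\pi$ and $V_0^\star\le T'$ denote values in this binary instance.

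Add $\epsilon/(4T')$ to every cost. Put $H=64T'^3/\epsilon^2$, and terminate each step artificially with probability $1/H$. Add a quit action of cost $3H$ at each state. The result is in normal form, and $V^\star\le V_0^\star+\epsilon/4$.

Given $v$, let $\pi$ minimize $\sigma=c-Mv$ at each state. We have $v\le V^\star$. An optimal action has $\sigma_a=(M(V^\star-v))_a\le\epsilon/(4H)$, while a quit action has $\sigma_a\ge H$. So $\pi$ never quits, and
$$V^\pi\le v+H\cdot\frac{\epsilon}{4H}\le V_0^\star+\frac\epsilon2\le2T'.$$

Each step costs at least $\epsilon/(4T')$, so $\pi$ takes at most $8T'^2/\epsilon$ steps in expectation. From any state, it is therefore terminated artificially with probability at most $\epsilon/(8T')$. Hence $\pi$ is proper in the binary instance, and
$$V_0^\pi\le V^\pi+\frac{\epsilon}{8T'}\|V_0^\pi\|_\infty.$$
This gives $\|V_0^\pi\|_\infty\le4T'$, and then $V_0^\pi\le V_0^\star+\epsilon$. Following $\pi$ down each tree yields the required policy. ∎

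*Proof of Corollary 4.* A discounted MDP is an SSP instance in which every step reaches the goal with probability $1/\bar H$. This proves the first case.

For the second, let $\mathrm{gain}^\star$ be the optimal average cost. The optimality equation gives a policy $\pi^\star$ and a bias $h$ with entries in $[0,\bar H]$ such that $c_{\pi^\star}=\mathrm{gain}^\star+h-P_{\pi^\star}h$. Discount by $1-1/H'$ with $H'=2\bar H/\epsilon$. Summing the last identity along $\pi^\star$ gives $V^\star\le H'\,\mathrm{gain}^\star+\bar H$.

Compute a policy $\pi$ with $V^\pi\le V^\star+1$. Its average cost is $P_\pi^\infty V^\pi/H'$, where $P_\pi^\infty$ is the Cesàro limit of the powers of $P_\pi$. This is at most $\mathrm{gain}^\star+\epsilon$ at every state. ∎

## C Omitted Details for Section 4

*Proof of Lemma 7.* Start with $Z=I$, and write $\Omega=Z^\top\Sigma_tZ$. For each $t$, repeat the following two tests until neither makes an update. Each test runs $\tilde O(1)$ iterations of the power method from a fresh Gaussian vector, and obtains a unit vector $u$.

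1. Run the power method on $\Omega$. With high probability, 99% of the squared norm of $u$ lies on eigenvalues at least $0.9\lambda_{\max}(\Omega)$. If $u^\top\Omega u\ge6$, update with $\beta=1/2$ and restart the tests. Otherwise $\Omega\preceq8I$.
2. Run the power method on $9I-\Omega$. With high probability, $u^\top\Omega u\le\lambda_{\min}(\Omega)+1/10$. If $u^\top\Omega u\le1/4$, update with $\beta=2$ and restart the tests. Otherwise $\Omega\succeq I/8$.

The update is $Z\leftarrow Z(I+(\sqrt\beta-1)uu^\top)$. It takes $O(k^2)$ time and changes $ZZ^\top$ by rank one.

To count the updates, we use a shift of the S-divergence (Sra, 2016):
$$\Phi=\ln\det(I+\Omega)-\tfrac12\ln\det\Omega\ \ge0 .$$
Initially $\Phi=\tilde O(k)$. Put $\phi=u^\top\Omega(I+\Omega)^{-1}u$. By the determinant lemma, an update changes $\Phi$ by $\ln(1+(\beta-1)\phi)-\frac12\ln\beta$. In the first test $\phi\ge3/4$, and in the second $\phi\le1/4$. In both cases $\Phi$ decreases by more than $1/10$.

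Now fix $Z$ and let $\Sigma\preceq\Sigma'$. Passing from $\Sigma$ to $\Sigma'$ increases $\ln\det(I+\Omega)$ by an amount between zero and $\ln\det\Sigma'-\ln\det\Sigma$. So a monotone change of $\Sigma$, in either direction, changes $\Phi$ by at most half the absolute change of $\ln\det\Sigma$.

Pass from $\Sigma_t$ to $\Sigma_{t+1}$ by adding the positive part of their difference and then subtracting the negative part. The subtraction has rank at most $j_t$, so it lowers $\ln\det\Sigma$ by $\tilde O(j_t)$. Since $|\ln\det\Sigma_t|=\tilde O(k)$, the total variation of $\ln\det\Sigma$ is $\tilde O(k+\sum_tj_t)$. This bounds the number of updates. The tests are run once per update and once more for each $t$. ∎

## D Inexact Linear Solves

We run every policy evaluation and every Richardson iteration to accuracy $\vartheta=1/\mathrm{poly}$. Inner routines use a larger polynomial than the routines that call them. The nesting depth is constant, so this costs only logarithmic factors.

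**Algorithm 1.** Compute $p$ approximately, as an affine function of $\theta$, and define $f$ from the coordinate equations in (3). These equations then hold exactly, so Lemma 2 is unchanged. The remaining equation becomes $f=Kp+\theta q+e$ with $\|e\|\le\vartheta\cdot\mathrm{poly}$.

That equation was used for (4), for the identity $\langle q,p\rangle=\langle p,f\rangle/\theta$, for the invariant $\bar w=K\bar z+\tau q$, and for the identity $Ku=f-f'$ in Lemma 4. The vectors involved, $1/\theta$ and the number of iterations are at most $\operatorname{poly}(d)$. Each relation therefore holds up to an additive $\vartheta\cdot\mathrm{poly}$. These errors add and do not compound, because every estimate concerns the state that the algorithm actually reached. The slack in the constants of Lemmas 3 and 4 absorbs them, and in place of (4) we need only $\kappa(0)\le\sqrt D/2$.

**Algorithm 2.** Each phase changes $M^\top x$ by at most $\vartheta\cdot\mathrm{poly}$. We redefine $\rho=M^\top x$ after each phase, and it stays in $[\frac12,2]^n$. The slack $\sigma$ is recomputed from $v$. Both inequalities in (1) hold with room to spare, so the new pair is still centered.

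**Section 4.** Lemma 6 only compares congestions with a constant, and their denominators satisfy $G_{uu}\ge1/x(u)\ge1/\mathrm{poly}$.

In Lemma 7, $ZZ^\top$ is increased only when $\Omega\preceq8I$, so $\|Z\|\le\mathrm{poly}$ throughout. Products with $\Omega$ thus have error $\vartheta\cdot\mathrm{poly}$. Both tests rely on the power method only when the top eigenvalue of the iterated matrix is at least one. Divide that matrix by this eigenvalue. It then does not amplify errors, while the exact iterate keeps norm at least $1/\mathrm{poly}$ with high probability. So the normalized output changes by at most $\vartheta\cdot\mathrm{poly}$.

Finally, each Richardson iteration is a contraction in a norm that is within a factor poly of the Euclidean norm. Its errors therefore also add up to at most $\vartheta\cdot\mathrm{poly}$.
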